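# MINIMAX RATES FOR CONSTRAINED DIFFUSION SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Requirements on a diffusion model can be written as moment constraints, so that the target becomes the closest feasible distribution in Kullback-Leibler (KL) divergence. Primal-dual samplers for this problem have guarantees of order $T^{-1/2}$ plus a bias. This work determines how far they can be improved when guidance is error-free, that is, when each of $T$ calls may return an exact sample from any tilt of the model by the constraints. Error is the KL divergence of the law of one output from the target, in the worst case over the dimension and the number of constraints. For constraints of Euclidean norm at most $G$, a multiplier radius $R\ge1/G$, and large $T$, there are three minimax rates, up to logarithmic factors. If $R$ only bounds the Euclidean norm of the multipliers, the rate is $RG/\sqrt T$. If $R$ is the explicit radius given by Slater's condition, it is $T^{-2/3}$ for fixed $RG$. If every constraint is either binding or slack by a fixed margin, it is $(RG)^2/T$. In the last case, the dual gap still cannot beat $RG/\sqrt T$, so sampling from the solution is easier than finding its multipliers.

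## 1 INTRODUCTION

Denoising diffusion models (DDMs) are often asked for samples whose statistics meet several requirements at once. A recent paper (Anonymous, 2026), referred to below as [PD], poses this task as a KL projection onto moment constraints. The solution is an exponential tilt of the model, which a Doob transform of the reverse process can sample once the Lagrange multipliers are known. The PD-CDS algorithm of [PD] searches for them during sampling. After $T$ steps, its average dual gap is at most $C+O(T^{-1/2})$, where $C$ collects approximation errors [PD, Thm. 4.4]. Hadou et al. (2026) prove a bound of the same form, in KL, for an ensemble method.

Better guidance can reduce the bias $C$. It is less clear whether anything can improve the other term. Lower bounds for stochastic optimization do not settle this question, because a sampler need not report a multiplier and its errors may cancel on average. Moreover, [PD] describes the multiplier radius $R$ in two ways: as a bound on a Euclidean norm (Prop. 3.1) and as an explicit Slater ratio (Lemma C.1 and Thm. D.1). Its analysis treats them alike.

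This work removes all guidance error and finds the optimal exponent under each description (Sec. 3). With $B=RG\ge1$ and $T$ large, the minimax KL error obeys the following bounds, up to absolute constants.

| Hypothesis | Lower bound | Upper bound |
|---|---|---|
| Euclidean radius | $B/\sqrt{T\log T}$ | $B/\sqrt T$ |
| Slater radius | $(B/(T\log T))^{2/3}$ | $B(\log T/T)^{2/3}$ |
| Euclidean radius, slack margin $\gamma$, $T\gtrsim B^2\gamma^{-4}\log T$ | $B^2/(T\log T)$ | $B^2\log^2T/T$ |

The lower bounds hold even for algorithms that know the pretrained model completely. Their examples have high dimension and a number of constraints that grows with $T$. The upper bounds use $T$ exact guided samples and depend on neither quantity. The last one comes from a dual ascent with complex multipliers, which samples along the noiseless dual gradient flow at a cost nearly linear in its duration (Sec. 4).

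## 2 PRELIMINARIES

### 2.1 THE CONSTRAINED DIFFUSION PROBLEM

Let $\pi$ be the distribution on $\mathbb R^N$ represented by the DDM. Let $g:\mathbb R^N\to\mathbb R^m$ be continuously differentiable with $\|g\|\le G$, where $\|\cdot\|$ is the Euclidean norm. The target is

$$\mu^\star=\operatorname*{argmin}_\mu\ \mathrm{KL}(\mu\|\pi)\quad\text{subject to}\quad \mathbb E_\mu[g_i]\le0,\quad i=1,\dots,m. \tag{PI}$$

We rescale so that $G=1$, which turns the radius $R$ into $B=RG$. For $\lambda\in\mathbb R^m$, write

$$Z(\lambda)=\mathbb E_\pi e^{-\lambda\cdot g},\qquad p_\lambda=\frac{e^{-\lambda\cdot g}}{Z(\lambda)},\qquad \mu^\lambda=p_\lambda\pi .$$

The dual function $d=-\log Z$ is concave, with gradient $M(\lambda)=\mathbb E_{\mu^\lambda}g$. We always assume Slater's condition: some $\mu^\dagger$ with $\mathrm{KL}(\mu^\dagger\|\pi)<\infty$ has $\mathbb E_{\mu^\dagger}g_i\le-\delta<0$ for all $i$. Then $\mu^\star=\mu^{\lambda^\star}$ for a maximizer $\lambda^\star$ of $d$ on $\mathbb R^m_+$ [PD, Prop. 3.1]. The vector $M^\star=M(\lambda^\star)$ satisfies $M^\star\le0$ and $\lambda^\star\cdot M^\star=0$.

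For $\lambda\ge0$, one quantity controls several errors:

$$\Delta(\lambda):=(\lambda^\star-\lambda)\cdot M(\lambda)\ \ge\ \max\big\{d(\lambda^\star)-d(\lambda),\ \mathrm{KL}(\mu^\lambda\|\mu^\star),\ \|M(\lambda)-M^\star\|^2\big\}. \tag{1}$$

The first bound is concavity. The others follow from Pinsker's inequality and

$$\mathrm{KL}(\mu^\lambda\|\mu^\star)+\mathrm{KL}(\mu^\star\|\mu^\lambda)=(\lambda^\star-\lambda)\cdot(M(\lambda)-M^\star). \tag{2}$$

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 GUIDED PASSES

A *$T$-call algorithm* knows $\pi$, and hence all scores of the DDM and their derivatives. It makes at most $T$ adaptive calls of two kinds.

- An *evaluation* returns $g$ and its Jacobian at a chosen point.
- A *pass* at a chosen $\lambda\in\mathbb R^m$ returns a fresh $X\sim\mu^\lambda$, together with $g$ and its Jacobian at $X$.

It then outputs one point. Its *error* is $\mathrm{KL}(\nu\|\mu^\star)$, where $\nu$ is the law of the output over all randomness. Only calls are counted.

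A pass is a complete reverse trajectory under the exact Doob transform [PD, Remark 4.1]. Showing its intermediate states would add no information, since given $X$ they follow the known forward process. Exact numerical values of the Doob function are not supplied. PD-CDS with $T$ steps makes $2T$ evaluations and no passes, so the lower bounds apply to it.

## 3 MINIMAX RATES

### 3.1 THREE CLASSES OF PROBLEMS

Each class below contains instances of all dimensions $N$ and $m$.

- $\mathcal C_{\rm norm}(B)$: some multiplier has $\|\lambda^\star\|\le B$.
- $\mathcal C_{\rm Slater}(B)$: Slater's condition holds with $\mathrm{KL}(\mu^\dagger\|\pi)/\delta\le B$. This implies $\|\lambda^\star\|_1\le B$ [PD, Lemma C.1].
- $\mathcal C_{\rm margin}(B,\gamma)$, for $0<\gamma\le1$: the instances of $\mathcal C_{\rm norm}(B)$ in which each $M_i^\star$ is either $0$ or at most $-\gamma$.

Let $\mathfrak E_T(\mathcal C)$ be the infimum, over $T$-call algorithms, of the worst error on $\mathcal C$. Algorithms know the parameters of the class, but not which constraints bind.

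### 3.2 THREE EXPONENTS

In the following statements, $B\ge1$ and $T$ exceeds an absolute constant.

**Theorem 3.1.**
$$\frac{cB}{\sqrt{T\log T}}\le\mathfrak E_T(\mathcal C_{\rm norm}(B))\le\frac B{\sqrt T}.$$

**Theorem 3.2.**
$$c\Big(\frac B{T\log T}\Big)^{2/3}\le\mathfrak E_T(\mathcal C_{\rm Slater}(B))\le CB\Big(\frac{\log T}T\Big)^{2/3}.$$

Proofs are in App. B. Both lower bounds use many constraints that are close to switching between binding and slack. The target has a kink at each switch, whereas the output law of any algorithm depends analytically on the instance.

The upper bound in Thm. 3.1 is ordinary projected dual ascent. The one in Thm. 3.2 uses multiplicative weights on a grid and is not claimed to be computationally efficient. Both also bound the average dual gap. Thus, given exact passes, the exponent $1/2$ is optimal under the first description of $R$ in [PD] and suboptimal under the second.

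A margin removes the kinks.

**Theorem 3.3.** *If $T\ge CB^2\gamma^{-4}\log T$, then*
$$\frac{cB^2}{T\log T}\le\mathfrak E_T(\mathcal C_{\rm margin}(B,\gamma))\le\frac{CB^2\log^2T}T .$$
*The lower bound holds even when all constraints are known to bind.*

See App. B.3 and C.4 for the proof. No lower bound on the curvature of $d$ is assumed. The improvement cannot come from estimating the multipliers better, as a standard argument shows (App. B.4).

**Proposition 3.4.** *For every $T$-call algorithm that returns a multiplier $\hat\lambda$, some instance of $\mathcal C_{\rm norm}(B)$ with all constraints binding has $\mathbb E[d(\lambda^\star)-d(\hat\lambda)]\ge cB/\sqrt T$.*

All the hard instances satisfy the regularity Ass. 4.2 of [PD], with support radius $2$ and Lipschitz constant $5$.

## 4 DUAL ASCENT WITH COMPLEX MULTIPLIERS

When all constraints bind, the flow $\dot\theta_t=M(\theta_t)$ reaches KL error $O(B^2/S)$ at time $S$. Stochastic dual ascent follows it with noise, which biases the output because $\mu^\lambda$ is nonlinear in $\lambda$. We choose the noise so that it has no average effect on holomorphic functions. Below, $Z$, $p_z$, and $M$ are extended to complex $z$ by the same formulas, and $a\cdot b=\sum_i a_ib_i$ remains bilinear.

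**Primal draw.** Given $z=u+iv$, let $\phi(x)=\exp(-i\,\mathrm{clip}(v\cdot g(x)))$, where clip truncates to $[-1/8,1/8]$. The routine $\mathrm{Draw}(z)$ samples an integer $K\ge0$ with $\mathbb P(K\ge k)=2^{-k}$. It makes passes $X,X_1,\dots,X_K$ at $u$ and returns $X$ with the weight

$$W=\phi(X)\sum_{k=0}^K\prod_{j=1}^k2\big(1-\phi(X_j)\big).$$

Since $|1-\phi|\le1/8$, we have $|W-1|\le1/8+1/3<1/2$. Summing a geometric series gives $\mathbb E[W\mid X]=\phi(X)/\mathbb E_{\mu^u}\phi$. The weighted sample therefore represents the complex density

$$\hat p_z=p_u\,\phi/\mathbb E_{\mu^u}\phi,$$

which equals $p_z$ when no clipping occurs. Put $\hat M(z)=\mathbb E_\pi[g\hat p_z]$.

**Dual update.** Draw $\zeta$ on the unit circle with density $1+\mathrm{Re}(\bar W\zeta)/3\in[1/2,3/2]$ relative to the uniform law. Its conditional mean is $W/6$, and $\zeta^k$ has conditional mean zero for every $k\ge2$. Hence every $F$ holomorphic near the closed ball of radius $\eta$ about $z$ satisfies

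$$\frac6\eta\,\mathbb E\big[F(z+\eta\zeta g(X))-F(z)\big]=\hat M(z)\cdot\nabla F(z), \tag{3}$$

with no remainder.

**Algorithm 1** (input: $\theta_0\in\mathbb R^m$, horizon $S$, step size $\eta$)

1. Set $z=\theta_0$.
2. Repeat a $\mathrm{Poisson}(6S/\eta)$ number of times: obtain $(X,W)=\mathrm{Draw}(z)$, draw $\zeta$, and set $z\leftarrow z+\eta\zeta g(X)$.
3. Obtain $(X,W)=\mathrm{Draw}(z)$ and output $X$ with probability $\frac23\mathrm{Re}\,W$. Otherwise, repeat this step.

Since $\mathbb EW=1$, the output has density $\mathrm{Re}\,\hat p_z$ given the final $z$. All passes use real multipliers.

**Theoretical guarantee.** Identity (3) alone is not enough. The function $Z$ can have complex zeros, and the iterates need not stay near $\theta_t$ in Euclidean norm. The main step is to show that $(z-\theta_t)\cdot g(x)$ nevertheless stays small for most $x$, with a step size that is only polylogarithmically small.

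**Theorem 4.1.** *There are absolute constants $c_0,C_0$ with the following property. Suppose $\|g\|\le1$ and $\sup_{\mathbb R^m}d-d(\theta_0)\le1$, and let $\dot\theta_t=M(\theta_t)$. For $S\ge1$ and $0<\varepsilon\le1/2$, set $\kappa=C_0\log(S/\varepsilon)$ and $\eta=c_0/\kappa^2$. Then the output law of Alg. 1 is within total variation $\varepsilon$ of $\mu^{\theta_S}$. With probability at least $1-\varepsilon$, the algorithm uses at most $CS\log^2(S/\varepsilon)$ passes.*

The proof is in App. C. To obtain Thm. 3.3, half of the budget finds the binding constraints and a starting point, and the other half runs Alg. 1.

## 5 CONCLUSION

With exact guidance, the dimension-free exponent of constrained sampling is $1/2$, $2/3$, or $1$, depending on what is known about the multipliers and the slack. The last exponent cannot be reached by bounding the dual gap. The logarithmic factors remain open, as do the factor $B^{1/3}$ in Thm. 3.2 and the behavior of Alg. 1 under approximate guidance.

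# APPENDIX

## A RELATED WORK

**Constrained sampling.** Chamon et al. (2024), Hadou et al. (2026), and [PD] give upper bounds for primal-dual samplers, whose steps are cheaper than a pass. Smith et al. (2026) estimate the multipliers from model samples at the parametric rate for a fixed problem. We know of no earlier dimension-free minimax bounds for the output law.

**Sampling versus estimation.** Sharrock et al. (2026) cancel the leading bias of particle approximations to smooth mean-field problems. They obtain KL error $O(n^{-4})$ with $n$ particles, as $n\to\infty$ on a fixed problem. Our rates are instead uniform over problems. Axelrod et al. (2020) separate sampling from learning for a different task. Prop. 3.4 is a classical type of bound (Agarwal et al., 2012). The scale $(T\log T)^{-1/2}$ at a kink is familiar from nonsmooth functional estimation (Lepski et al., 1999; Cai & Low, 2011).

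**Borrowed techniques.** Complex noise that preserves holomorphic expectations appears in Drummond & Gardiner (1980), Parisi (1983), and Stefanski (1989). The interpolation in App. C.3 follows the idea of Aarts et al. (2010). What App. C adds is dimension-free control of the region where holomorphy holds. The weight $W$ uses a standard randomized geometric series (Lyne et al., 2015). Lemma B.2 uses the Prod update of Cesa-Bianchi et al. (2007), and its conversion to a fast rate follows Koolen et al. (2016).

## B PROOFS OF SEC. 3

### B.1 REDUCTION TO LABELS

Let $\mathcal Y$ be a finite subset of the unit ball of $\mathbb R^m$ whose convex hull has $0$ in its interior. A positive law $p$ on $\mathcal Y$, with $g$ the identity, defines a problem (PI) that satisfies Slater's condition. Its dual function is strictly concave and tends to $-\infty$ at infinity. Its multiplier and its solution $p^\star$ are therefore continuous in $p$.

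The conditions defining our classes depend only on the law of $g(X)$ under $\pi$. Call $p$ *interior* to a class if all nearby laws on $\mathcal Y$ satisfy them. A *label algorithm* makes $n$ adaptive queries $\lambda_t$, receives $Y_t\sim p^{\lambda_t}$, and returns one of these labels, $Y_J$.

**Lemma B.1.** *Suppose a $T$-call algorithm has error at most $\mathcal E$ on $\mathcal C$. There is a sequence of label algorithms with $n=T+1$ queries whose output laws $q_{N,p}$ satisfy $\limsup_N\mathrm{KL}(q_{N,p}\|p^\star)\le\mathcal E$ for every $p$ interior to $\mathcal C$.*

*Proof.* Let $\pi$ be uniform on the union of the balls of radius $1/4$ about the basis vectors $e_j$ of $\mathbb R^N$. Call these balls cells. Fix a smooth, $5$-Lipschitz cutoff with values in $[0,1]$ that equals $1$ within radius $1/4$ and $0$ beyond radius $1/2$. Given labels $y_1,\dots,y_N$, let $g$ be the sum over $j$ of $y_j$ times the cutoff centered at $e_j$. Each call reveals at most one label.

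Take the labels to be a uniformly random arrangement of a multiset with frequencies $p_N\to p$. For large $N$, every arrangement is in $\mathcal C$. By data processing and convexity, the law of the output's label is within KL divergence $\mathcal E$ of $p_N^\star$.

The label algorithm simulates this experiment as follows.

- For a pass at $\lambda$, it queries $\lambda$, assigns the answer to a uniformly random unlabeled cell, and returns a uniform point of that cell.
- When an evaluation or the final output needs a new label, it queries $0$.
- If the output lies in no cell, it returns $Y_1$.

In the true experiment, the unrevealed labels remain exchangeable. A pass hits a revealed cell with probability at most $T/(N\min p_N)$. Also, $p_N^\lambda-p^\lambda\to0$ uniformly in $\lambda$, since $\max|\log(p_N/p)|\to0$. The two experiments can thus be coupled to agree with probability tending to $1$. The claim follows because KL on a finite set is continuous when its second argument is positive. ∎

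Below, labels are written without their normalizing factor. We use one consequence of the Donsker–Varadhan inequality. If $\log\mathbb E_{p^\star}e^{a\cdot(h-\mathbb E_{p^\star}h)}\le\|a\|^2/2$ for all $a$, then

$$\|\mathbb E_qh-\mathbb E_{p^\star}h\|^2\le2\,\mathrm{KL}(q\|p^\star). \tag{4}$$

### B.2 LOWER BOUNDS IN THEOREMS 3.1 AND 3.2

Let $Y\in\{\pm1\}^m$ have law $p_\theta\propto e^{\theta\cdot y}$, and let $g=Y/\sqrt m$. The dual problem separates over coordinates, so $\lambda^\star=\sqrt m\,\theta_+$. The target is a product law with mean $\tanh(\theta\wedge0)$. Fix a label algorithm, and put

$$f(\theta)=\mathbb E_\theta Y_J,\qquad L=4\log n,\qquad b=(2nL)^{-1/2}.$$

**The output mean is analytic.** Fix all coordinates of $\theta$ except $\theta_i$. Given the algorithm's internal randomness, the probability of a transcript depends on $\theta_i$ through $n$ factors of the form $e^{\pm(\theta_i-\ell)}/(2\cosh(\theta_i-\ell))$, with $\ell$ real. Since $|\cosh(x+iy)|\ge\cosh x\cos y$, the function $f_i$ extends holomorphically in $\theta_i$ and

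$$|f_i(x+iy)|\le(\cos y)^{-n}\le e^{ny^2},\qquad|y|\le1. \tag{5}$$

**A test function detects the kink.** Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and let $\psi(\xi)=\int\chi(\omega)e^{i\omega\xi}d\omega$. This function is entire, and it is a Schwartz function on $\mathbb R$. Integration by parts gives

$$|\psi(\xi+iy)|\le\frac{C(1+y^2)e^{-y}}{1+\xi^2}\quad(y\ge0),\qquad \int_{-\infty}^0\xi\psi(\xi)\,d\xi=\int\frac{\chi(\omega)}{\omega^2}d\omega>0 .$$

Since $bL\le1$, we may shift the contour by $iL$ and use (5):

$$\Big|\int f_i(b\xi)\psi(\xi)\,d\xi\Big|\le CL^2e^{L/2-L}=CL^2n^{-2}.$$

In contrast, $\int\tanh(b\xi\wedge0)\psi(\xi)\,d\xi=b\int\chi/\omega^2+O(b^3)$. For large $n$, the two integrals differ by at least $cb$.

Now take $\theta_i=b\xi_i$, with the $\xi_i$ independent of density $|\psi|/\|\psi\|_1$. Applying Cauchy–Schwarz and summing over $i$ gives

$$\mathbb E\|f(\theta)-\tanh(\theta\wedge0)\|^2\ge cmb^2. \tag{6}$$

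**Choice of $m$.** Let $s^2=\mathbb E\xi_1^2$ and $\mathcal G=\{\|\theta\|^2<4s^2mb^2\}$. All moments of $\xi_1$ are finite, so a twelfth-moment bound on $\sum_i(\xi_i^2-s^2)$ gives $\mathbb P(\mathcal G^c)\le Cm^{-6}$.

For Thm. 3.1, take $m=\lfloor B/(2sb)\rfloor$. On $\mathcal G$, we have $\|\lambda^\star\|<B$.

For Thm. 3.2, take $m=\lfloor(B/((8s^2+2)b))^{2/3}\rfloor$ and $\mu^\dagger=p_{-b\mathbf 1}$. Then $\delta=\tanh(b)/\sqrt m\ge b/(2\sqrt m)$. On $\mathcal G$,
$$\mathrm{KL}(\mu^\dagger\|p_\theta)\le\tfrac12\|\theta+b\mathbf 1\|^2<(4s^2+1)mb^2,$$
so the Slater ratio is less than $B$.

In both cases, $p_\theta$ is interior to the class on $\mathcal G$, and $m\ge cb^{-2/3}$. Lemma B.1, (4) with $h=Y$, and Fatou's lemma show that the limit superior of the left side of (6) is at most $2\mathcal E+Cmb^4$. Hence $\mathcal E\ge cmb^2$, which gives both bounds. ∎

### B.3 LOWER BOUND IN THEOREM 3.3

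We use two concentric cubes. The outer one absorbs almost all the mass under any large tilt, which keeps the algorithm from steering samples on the inner one.

Let $\nu$ be uniform on $\{\pm1\}^m\cup\{\pm2\}^m$, and let $\nu_a\propto e^{a\cdot y}\nu$. Set
$$g=\frac Y{2\sqrt m},\qquad m=\lceil C_1n\log n\rceil,\qquad b=\frac B{4m},$$
with $C_1$ a large constant. The label law is $\nu_{\theta+b\mathbf 1}$, with $\theta$ uniform on $(-b,b)^m$. Its target is $\nu$. Its multiplier $2\sqrt m(\theta+b\mathbf 1)$ is strictly positive and has norm less than $B$. So it is interior to the class in which all constraints bind.

**Uniform tails.** Let $\iota$ be the indicator of the inner cube. We claim that, for every $a$ and every unit vector $e$, under $\nu_a$,

$$\iota\,e\cdot Y\ \text{ and }\ e\cdot(Y-\mathbb EY)\ \text{ have sub-Gaussian norm at most }C. \tag{7}$$

Indeed, $\cosh2x\ge(1+\tanh^2x)\cosh x$ gives
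$$\nu_a(\iota=1)\le\prod_i\frac{\cosh a_i}{\cosh2a_i}\le e^{-\|\tanh a\|^2/2}.$$
Thus $\iota\|\tanh a\|$ has bounded sub-Gaussian norm. So does $e\cdot(Y-\mathbb E[Y\mid\iota])$, by Hoeffding's lemma. The two conditional means are $\tanh a$ and $2\tanh2a$, and they differ by at most $3\|\tanh a\|$ in norm. Both claims follow from the triangle inequality and centering.

**The output retains a bias.** Suppose $\mathcal E\le1/8$, since otherwise the bound already holds. Let $h=\iota_JY_J$ and $f(\theta)=\mathbb E_\theta h$. Lemma B.1, Pinsker's inequality, and (4) give, for each $\theta$,

$$\liminf_N\mathbb P_\theta(\iota_J=1)\ge\tfrac14,\qquad\limsup_N\|f(\theta)\|^2\le2\mathcal E. \tag{8}$$

Let $\bar Y_t$ be the mean of $Y_t$ given $\theta$ and the past, and let $U_j=\sum_{t\le j}(Y_t-\bar Y_t)$. The $\theta$-gradient of the log-likelihood of the transcript is $U_n$. With $A=\mathrm{diag}(1-\theta_i^2/b^2)$, integration by parts in $\theta$ gives

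$$\mathbb E[\theta\cdot f(\theta)]=\tfrac{b^2}2\,\mathbb E[h^\top AU_n]. \tag{9}$$

On the event $J=j$,

$$h^\top AU_n=\iota_j\operatorname{tr}A+\iota_jY_j\cdot V_j+\iota_j(AY_j)\cdot(U_n-U_j),\qquad V_j=A(U_{j-1}-\bar Y_j).$$

Condition on $\theta$. The vector $V_j$ is known before $Y_j$ is drawn. By (7), $\mathbb E\max_j(\iota_jY_j\cdot V_j/\|V_j\|)^2\le C\log n$, with $0/0=0$. By Doob's inequality, $\mathbb E\max_j\|V_j\|^2\le Cnm$. The third term is a sum of at most $n$ martingale increments of conditional sub-Gaussian norm at most $C\sqrt m$. The last two terms therefore have expected maximum modulus, over $j$, at most $C\sqrt{nm\log n}$.

Since $\mathbb E\operatorname{tr}A=2m/3$, (8) gives, for large $C_1$,
$$\liminf_N\mathbb E[h^\top AU_n]\ge m/6-C\sqrt{nm\log n}\ge m/12.$$
Then (8), (9), and $\|\theta\|\le b\sqrt m$ yield $mb^2/24\le b\sqrt{2m\mathcal E}$. Hence $\mathcal E\ge cmb^2\ge cB^2/(T\log T)$. ∎

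### B.4 PROOF OF PROPOSITION 3.4

Use the labels of App. B.2, with $b=1/(4\sqrt n)$, $m=\lfloor B/(4b)\rfloor$, and $\theta$ uniform on $\{b,3b\}^m$. All multipliers are positive, and $\|\lambda^\star\|<B$. The dual gap is $\sum_i\log\cosh(\theta_i-\hat\lambda_i/\sqrt m)$.

Changing one $\theta_i$ changes the law of the transcript by at most $2nb^2=1/8$ in KL, and hence by at most $1/4$ in total variation. So $|\theta_i-\hat\lambda_i/\sqrt m|\ge b$ with probability at least $3/8$. The expected gap is at least $cmb^2\ge cB/\sqrt T$, even when each summand is truncated at $\log\cosh b$.

The coupling of Lemma B.1 transfers this bounded loss to $T$-call algorithms, because the dual functions of $p_N$ converge uniformly to that of $p$. ∎

### B.5 UPPER BOUNDS IN THEOREMS 3.1 AND 3.2

Both algorithms make passes $X_t\sim\mu^{\lambda_t}$ with $\lambda_t\ge0$ and output a uniformly chosen one. Put $r_t=(\lambda^\star-\lambda_t)\cdot g(X_t)$, whose conditional mean is $\Delta(\lambda_t)$. By (1) and convexity, the error is at most $T^{-1}\mathbb E\sum_tr_t$.

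For Thm. 3.1, run projected ascent on $\{\lambda\ge0:\|\lambda\|\le B\}$ from $0$ with step $\eta=B/\sqrt T$. Summing $\|\lambda_{t+1}-\lambda^\star\|^2\le\|\lambda_t-\lambda^\star\|^2-2\eta r_t+\eta^2$ gives the required bound

$$\textstyle\sum_tr_t\le B\sqrt T. \tag{10}$$

For Thm. 3.2, let $\mathcal S=\{\ell\in\mathbb R_+^D:\|\ell\|_1\le B\}$.

**Lemma B.2.** *Let $k\ge1$ be an integer and $\eta\le1/(4B)$. There is an online rule, symmetric in the coordinates, that chooses $\ell_t\in\mathcal S$ from $y_1,\dots,y_{t-1}$ with the following property. For all $\|y_t\|\le1$ and all $\ell\in\mathcal S$, the numbers $\rho_t(\ell)=(\ell-\ell_t)\cdot y_t$ satisfy*
$$\sum_{t\le T}\rho_t(\ell)\le\frac{k\log(D+1)}\eta+\eta\sum_{t\le T}\rho_t(\ell)^2+\frac{\eta TB^2}{2k^2}.$$

*Proof.* The grid $\mathcal S\cap(B/k)\mathbb Z^D$ has at most $(D+1)^k$ points. Start with uniform weights on it. Let $\ell_t$ be the weighted mean, and multiply the weight of $\ell$ by $1+\eta\rho_t(\ell)$. The total weight stays $1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every grid point satisfies the inequality without its last term.

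For general $\ell$, append a slack coordinate so that the entries of $k\ell/B$ sum to $k$. Every vector in $[0,1]^{D+1}$ with integer sum is the mean of a random binary vector with the same sum and nonpositive pairwise covariances (Srinivasan, 2001). Apply this to the fractional parts.

The covariance matrix has diagonal entries at most $1/4$ and zero row sums, so its norm is at most $1/2$ by Gershgorin's theorem. We obtain a random grid point with mean $\ell$ and covariance at most $B^2/(2k^2)$ times the identity. Averaging the inequality over this point proves the lemma. ∎

To avoid any dependence on $m$, use $D=2T^3$ slots. After pass $t$, assign a free slot to each unassigned coordinate with $|g_i(X_t)|>1/T$. There are at most $T^2$ such coordinates. Let $y_t$ copy $g(X_t)$ on the assigned slots and vanish elsewhere. Let $\lambda_t$ copy $\ell_t$ on the coordinates assigned before pass $t$ and vanish elsewhere.

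Let $\ell^\star\in\mathcal S$ copy $\lambda^\star$ on all slots that are eventually assigned. By symmetry, each free slot carries at most $B/T^3$ in $\ell_t$. Hence $|\rho_t(\ell^\star)-r_t|\le2B/T$. Lemma B.2 holds pathwise, so $\eta=1/(12B)$ gives

$$\sum_tr_t\le\frac1{6B}\sum_tr_t^2+CB\Big(k\log T+\frac T{k^2}\Big). \tag{11}$$

Let $r=(\lambda^\star-\lambda_t)\cdot g$. Then $|r|\le2B$, $\mu^\star\propto e^{-r}\mu^{\lambda_t}$, and $\mathbb E_{\mu^\star}r=-\lambda_t\cdot M^\star\ge0$. Therefore

$$\Delta(\lambda_t)\ge\mathbb E_{\mu^{\lambda_t}}[r(1-e^{-r})]\ge\frac{\mathbb E_{\mu^{\lambda_t}}r^2}{1+2B}.$$

In expectation, the quadratic term in (11) is thus at most half of the left side. Taking $k=\lceil(T/\log T)^{1/3}\rceil$ finishes the proof. ∎

## C PROOFS OF SEC. 4

Set $\Gamma=e^{\kappa/200}$ and $\beta=e^{-\kappa/100}$. We fix $c_0$ small and then $C_0$ large. In this way, $\kappa\eta$ is small, while $\beta S/\eta$ and $\kappa S/\Gamma$ are as small a multiple of $\varepsilon$ as needed. The constants $C$ in App. C.1–C.3 do not depend on these choices. Write $H=-DM$ and $\sigma_s^2(a)=a^*H(\theta_s)a$. Norms $\|\cdot\|_1$ of densities are taken in $L^1(\pi)$.

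### C.1 PRELIMINARY LEMMAS

Define
$$Q_s(w)=\mathbb E_{\mu^{\theta_s}}\exp\big(\kappa|(w-\theta_s)\cdot g|\big).$$
Note that $\log Q_s$ is $\kappa$-Lipschitz.

**Lemma C.1.** *If $Q_s(w)\le4\Gamma$, then $Z(w)\ne0$ and, for all $a\in\mathbb C^m$:*

1. $\|p_w\|_1\le2$ *and* $\|\hat p_w-p_w\|_1\le C\beta$;
2. $\mathrm{Re}\,a^*H(w)a\ge\frac12\sigma_s^2(a)-C\beta\|a\|^2$;
3. $\mathbb E_{\mu^{\mathrm{Re}\,w}}|a\cdot g|^2\le2\sigma_s^2(a)+(2\|M(\theta_s)\|^2+C\beta)\|a\|^2$.

*Proof.* Take expectations under $\mu^{\theta_s}$. Put $f=(w-\theta_s)\cdot g$ and $\mathcal B=\{|f|>1/40\}$. Then
$$\mathbb E[e^{|f|};\mathcal B]\le4\Gamma e^{-(\kappa-1)/40}\le\beta.$$
It follows that $|\mathbb Ee^{-f}-1|\le0.03$, so $Z(w)\ne0$. The ratio $r=p_w/p_{\theta_s}=e^{-f}/\mathbb Ee^{-f}$ satisfies
$$|r-1|\le\tfrac1{10}\ \text{ off }\mathcal B,\qquad\mathbb E[1+|r|;\mathcal B]\le3\beta .$$
This bounds $\|p_w\|_1$. Since $p_{\mathrm{Re}\,w}/p_{\theta_s}\le|r|$, it also gives item 3 and $\mu^{\mathrm{Re}\,w}(\mathcal B)\le3\beta$. Clipping occurs only on $\mathcal B$, and the mean of $\phi$ has modulus at least $7/8$. This gives the rest of item 1.

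With $\bar g=g-M(\theta_s)$, we have $H(w)=\mathbb E[r\bar g\bar g^\top]-\mathbb E[r\bar g]\,\mathbb E[r\bar g]^\top$. The first term contributes at least $0.9\sigma_s^2(a)-C\beta\|a\|^2$ to the real part. For the second,
$$|\mathbb E[r\,a\cdot\bar g]|=|\mathbb E[(r-1)\,a\cdot\bar g]|\le\sigma_s(a)/10+C\beta\|a\|,$$
and the same bound holds for the conjugate of $a$. Item 2 follows. ∎

Let $\Phi$ be the flow of $\dot w=M(w)$ on $\{Z\ne0\}$. It is holomorphic in its starting point. Define
$$q(t,z)=\max_{t\le s\le S}Q_s(\Phi_{s-t}z),$$
with $q=\infty$ if the flow does not exist for time $S-t$.

**Lemma C.2.** *Suppose $q(t,z)\le2\Gamma$, $t\le t'\le S$, and $2(t'-t)+\|z'-z\|\le2\eta$. Then $q(t',z')\le2q(t,z)$, and $\|D\Phi_{s-t'}(z')\|\le2$ for all $s\in[t',S]$.*

*Proof.* Let $w_s=\Phi_{s-t}z$ and $w'_s=\Phi_{s-t'}z'$. By Lemma C.1(1), $w_s$ has speed at most $2$, so $\|w_{t'}-w'_{t'}\|\le2\eta$.

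While the two paths are within $5\eta$, the segment between them has $Q_s\le e^{5\kappa\eta}q(t,z)\le2q(t,z)\le4\Gamma$. Lemma C.1(2) and Grönwall's inequality then bound their distance by $2\eta e^{C\beta S}\le4\eta$. By continuation, $w'$ exists up to time $S$ and these bounds hold throughout. The same estimate for the variational equation bounds $D\Phi$. ∎

### C.2 THE ITERATES STAY IN THE HOLOMORPHIC REGION

Realize step 2 of Alg. 1 as a process $(z_t)_{0\le t\le S}$ that jumps at rate $6/\eta$, with its usual augmented filtration. Let $\mathcal F$ be the event that $q(t,z_t)>\Gamma$ for some $t\le S$. Let $\tau$ be the infimum of such times, with $\tau=S$ off $\mathcal F$.

We have $q(0,z_0)=1$, and jumps have size at most $\eta$. Applying Lemma C.2 just before $\tau$, and then at $\tau$, gives

$$q(\tau,z_\tau)\le2\Gamma\ \text{ almost surely},\qquad q(\tau,z_\tau)\ge\Gamma/2\ \text{ on }\mathcal F. \tag{12}$$

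For a function $F_t(z)$, define
$$\delta F=F_t(z+\eta\zeta g(X))-F_t(z),\qquad\mathcal AF=\partial_tF+\tfrac6\eta\,\mathbb E\,\delta F,\qquad\langle F\rangle=\tfrac6\eta\,\mathbb E\|\delta F\|^2 .$$

**Lemma C.3.** *For every $s\le S$, we have $\mathbb E[Q_s(\Phi_{s-\tau}z_\tau);\ \tau\le s]\le8e^2$.*

*Proof.* Fix $x$. Put $F_t(z)=(\Phi_{s-t}z-\theta_s)\cdot g(x)$ and $P=\nabla F$. All estimates below are at $(t,z_t)$ with $t<\tau\wedge s$.

By Lemma C.2, $F$ is holomorphic with $\|P\|\le2$ on the ball of radius $2\eta$ about $z_t$. Cauchy's estimate gives $\|\nabla^2F\|\le2/\eta$ at its center. The transport equation $\partial_tF+M\cdot P=0$, its gradient, and (3) give
$$\mathcal AF=(\hat M-M)\cdot P,\qquad\mathcal AP=HP+\nabla^2F\,(\hat M-M).$$
Let $\mathcal D=\sigma_t^2(P)+\langle P\rangle$ and $\ell_t=\|M(\theta_t)\|^2+\beta/\eta$. By Lemma C.1,

$$|\mathcal AF|\le C\beta,\qquad\mathcal A\|P\|^2=2\,\mathrm{Re}(P^*\mathcal AP)+\langle P\rangle\ge\mathcal D-C\beta/\eta. \tag{13}$$

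The quantity $\mathcal D$ also controls the fluctuations of $F$. For fixed $X$, expand $\delta F=\sum_{k\ge1}a_k\zeta^k$. Then
$$a_1=\eta\,g(X)\cdot P,\qquad\eta\,g(X)\cdot\delta P=\sum_{k\ge2}ka_k\zeta^{k-1}.$$
Parseval's identity and the bounds $1/2$ and $3/2$ on the density of $\zeta$ give
$$\mathbb E|\delta F|^2\le\tfrac32\eta^2\,\mathbb E|g(X)\cdot P|^2+3\eta^2\,\mathbb E\|\delta P\|^2.$$
By Lemma C.1(3),

$$\langle F\rangle\le C\eta(\mathcal D+\ell_t). \tag{14}$$

For $\omega\in\{\pm1,\pm i\}$, set
$$Y=2\kappa\,\mathrm{Re}(\omega F),\qquad V=e^Y(8-\|P\|^2)\in[4e^Y,8e^Y].$$
We have $|\delta Y|\le4\kappa\eta\le1$ and $|\delta(\|P\|^2)|\le4\|\delta P\|$. The product rule for jumps, Cauchy–Schwarz, (13), and (14) give

$$\begin{aligned}e^{-Y}\mathcal AV&\le8\big(|\mathcal AY|+\langle Y\rangle\big)-\mathcal A\|P\|^2+8\sqrt{\langle Y\rangle\langle P\rangle}\\&\le-\mathcal D+C\sqrt{c_0}\,(\mathcal D+\ell_t)+C\beta/\eta .\end{aligned}$$

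Here we used $\kappa^2\eta=c_0$. Choosing $c_0$ so that $C\sqrt{c_0}\le1$ yields
$$\mathcal AV\le\big(\|M(\theta_t)\|^2+C\beta/\eta\big)V.$$

This rate integrates to at most $2$, because $\int_0^S\|M(\theta_t)\|^2dt=d(\theta_S)-d(\theta_0)\le1$. Also $F_0(\theta_0)=0$, so $V$ starts at no more than $8$. After discounting by this rate, the stopped $V$ is a nonnegative local supermartingale. Hence $\mathbb Ee^Y\le2e^2$ at time $\tau\wedge s$.

Finally, $e^{\kappa|F|}$ is at most the sum of $e^Y$ over the four values of $\omega$. Integrating over $x\sim\mu^{\theta_s}$ proves the lemma. ∎

By (12) and Lemma C.1(1), the function $s\mapsto\log Q_s(\Phi_{s-\tau}z_\tau)$ is Lipschitz with constant $3\kappa+2\le4\kappa$. Take a grid in $[0,S]$ that contains $S$, has mesh at most $1/(8\kappa)$, and has at most $C\kappa S$ points. On $\mathcal F$, some grid point $s\ge\tau$ has $Q_s(\Phi_{s-\tau}z_\tau)\ge\Gamma/4$. Markov's inequality and a union bound give

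$$\mathbb P(\mathcal F)\le C\kappa S/\Gamma. \tag{15}$$

### C.3 PROOF OF THEOREM 4.1

For a measurable set $E$, let $\Psi_t(z)=\int_Ep_{\Phi_{S-t}z}\,d\pi$. Before $\tau$, Lemmas C.1 and C.2 show that $\Psi_t$ is holomorphic and bounded by $2$ on the ball of radius $2\eta$ about $z_t$. It solves the transport equation. By (3) and Cauchy's estimate,
$$|\mathcal A\Psi|=|(\hat M-M)\cdot\nabla\Psi|\le C\beta/\eta.$$
Dynkin's formula then gives
$$\big|\mathbb E\Psi_\tau(z_\tau)-\mu^{\theta_S}(E)\big|\le C\beta S/\eta .$$

Off $\mathcal F$, we have $\tau=S$, and $\Psi_\tau(z_\tau)$ is within $C\beta$ of $\int_E\hat p_{z_S}d\pi$. On $\mathcal F$, both have modulus at most $2$. Take real parts and use (15). The probability that the output lies in $E$ is then within $C(\beta S/\eta+\kappa S/\Gamma)\le\varepsilon$ of $\mu^{\theta_S}(E)$.

Each draw uses $1+K$ passes, with $K$ geometric. Each trial in step 3 succeeds with conditional probability at least $1/3$. The total number $n$ of passes therefore satisfies $\mathbb Ee^{cn}\le e^{CS/\eta}$. By Markov's inequality, $n\le CS/\eta$ except with probability $e^{-S/\eta}\le\varepsilon$. ∎

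### C.4 UPPER BOUND IN THEOREM 3.3

**First phase.** Run the projected ascent of App. B.5 for $n=\lfloor T/2\rfloor$ passes. Let $\bar\lambda$ and $\hat g$ be the averages of $\lambda_t$ and $g(X_t)$.

A sum of $n$ Euclidean martingale differences of norm at most $a$ exceeds $x$ in norm with probability at most $2e^{-x^2/(2na^2)}$ (Pinelis, 1994). Combine this with (10) and $T\ge CB^2\gamma^{-4}\log T$. With probability at least $1-T^{-2}$,

$$\frac1n\sum_t\Delta(\lambda_t)\le\frac{\gamma^2}{16},\qquad\Big\|\hat g-\frac1n\sum_tM(\lambda_t)\Big\|<\frac\gamma4. \tag{16}$$

On this event, (1) gives $\|\hat g-M^\star\|<\gamma/2$. Thus $I=\{i:\hat g_i>-\gamma/2\}$ is exactly the set of binding constraints. The multiplier $\lambda^\star$ is supported on $I$ and maximizes $d$ over all of $\mathbb R^I$.

Let $\theta_0$ be the restriction of $\bar\lambda$ to $I$. Concavity and (1) give
$$\gamma\|\bar\lambda-\theta_0\|_1\le-\bar\lambda\cdot M^\star\le d(\lambda^\star)-d(\bar\lambda)\le\gamma^2/16 .$$
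Since $d$ is $1$-Lipschitz, $d(\lambda^\star)-d(\theta_0)\le1/8$. Also $\|\theta_0-\lambda^\star\|\le2B$.

**Second phase.** Run Alg. 1 on the constraints in $I$, with $S=cT/\log^2T$ and $\varepsilon=T^{-2}$. If the budget runs out, return the last sample. On the event (16), Thm. 4.1 shows that the conditional output law $\nu$ is within total variation $2\varepsilon$ of $\mu^{\theta_S}$.

Along the flow in $\mathbb R^I$, concavity makes
$$t^2\|M_I(\theta_t)\|^2+2t\big(d(\lambda^\star)-d(\theta_t)\big)+\|\theta_t-\lambda^\star\|^2$$
nonincreasing. Hence $\|M_I(\theta_S)\|\le2B/S$ and $\|\theta_S-\lambda^\star\|\le2B$. Identity (2) holds for all real multipliers, so it gives $\mathrm{KL}(\mu^{\theta_S}\|\mu^\star)\le4B^2/S$.

It remains to pass from total variation to KL. The output is one of at most $T$ passes, all at multipliers of norm at most $B+T$. Therefore $\rho=d\nu/d\mu^{\theta_S}\le e^{CT}$, which implies $\rho\log\rho\le(1+CT)(\rho-1)_+$. Also $|\log(d\mu^{\theta_S}/d\mu^\star)|\le4B$. Consequently,
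$$\mathrm{KL}(\nu\|\mu^\star)\le4B^2/S+C(T+B)\varepsilon .$$

When (16) fails, the same bound on the multipliers gives $\mathrm{KL}(\nu\|\mu^\star)\le CT$. By convexity of KL over the outcomes of the first phase, the error is at most $CB^2\log^2T/T$. ∎
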